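\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathbb{L}}
\newcommand{\G}{\mathbf{\Gamma}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nuc}{\nu_{\rm c}}
\newcommand{\nuv}{\nu_{\rm v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{Time-Varying Correlations in Structured Stochastic Uncertainty: A Sharp Square-Root Law}
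\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a strictly causal, discrete-time, linear time invariant system of finite $H^2$ norm in feedback with $n$ real scalar gains. The gains have zero mean and a common variance, and are independent over time. When their correlation matrix is constant, mean-square stability is decided by the loop gain operator of Bamieh and Filo. We determine how far this test can fail when the correlation matrix follows an arbitrary deterministic schedule. Whenever $\sqrt n$ is the order of a Hadamard matrix, we construct a system whose variance margin is the same for every constant correlation matrix, and is $\sqrt n$ times smaller for a periodic schedule. Conversely, no system loses more than a factor $\sqrt n$ relative to the worst of all constant correlation matrices. For general $n$, the largest loss is $(1-o(1))\sqrt n$. The converse rests on matrix entropy inequalities, and gives a convex stability test that is conservative by at most $\sqrt n$. In the Hadamard dimensions, no test based only on inner products of the subsystems' impulse responses has a better guarantee. A common quadratic Lyapunov function, by comparison, can be conservative by a factor $n$.
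\end{abstract}

\section{Introduction}

Multiplicative noise models random parameters, fading channels and packet losses in feedback loops. The variance of each noise source can often be measured on its own. Correlations between sources are harder to measure, and they may change while the law of each source stays fixed. A natural precaution is to verify stability for every possible correlation matrix. This paper asks how much protection that precaution gives.

We first state the problem. A strictly causal Linear Time Invariant (LTI) system $\cM$, with $n\times n$ impulse response $\{M_s\}$ and finite $H^2$ norm, is placed in the loop
\begin{equation}\label{loop.eq}
 y=\cM u,\qquad u_t=\Diag\big(\gamma(t)\big)\,(y_t+d_t)+w_t .
\end{equation}
Here $d$ and $w$ are additive noises. The gain vectors $\gamma(t)\in\R^n$ have zero mean, are independent over time, and satisfy
\[
 \mathbb{E}\big[\gamma(t)\gamma^*(t)\big]=\sigma^2\,\G_t ,
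\]
where each $\G_t$ is a correlation matrix. We call the deterministic sequence $\{\G_t\}$ a \emph{schedule}. Known unequal variances can be absorbed into $\cM$.

Bamieh and Filo~\cite{BF} treat the constant schedule $\G_t=\G$. They introduce the loop gain operator
\begin{equation}\label{LGO.eq}
 \cL_\G(X):=\G\circ\Phi(X),\qquad \Phi(X):=\sum_{s=1}^\infty M_sXM_s^*,
\end{equation}
where $\circ$ is the entrywise product. They prove that Mean-Square Stability (MSS) holds if and only if $\sigma^2\rho(\cL_\G)<1$. For $\G=I$, this is the earlier condition on the matrix of squared $H^2$ norms of the subsystems~\cite{LS,Elia}. For other $\G$, it also involves the inner products $\sum_s (M_s)_{ij}(M_s)_{kl}$, which are the coefficients of $\Phi$.

Later input-output work covers gain covariances dominated by one fixed matrix~\cite{Chen}, and stochastic blocks with memory~\cite{LLS}. Domination gives a first answer to our question. Since $\G_t\le nI$, a schedule can cost at most a factor $n$ in variance. In state space, Lyapunov inequalities characterize second-moment stability for very general coefficient processes~\cite{HH}. When the schedule is unknown, the usual recourse is one quadratic Lyapunov function for all correlation matrices~\cite{Boyd}.

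Another line of work concerns switched systems that preserve a cone, as covariance dynamics do. Such a system can be unstable although every convex combination of its modes is stable~\cite{GSM,FMC}. With $k$ modes in discrete time, the growth rate is within a factor $k$ of that of the average mode~\cite{BN}. Square-root bounds are also known for the joint spectral radius~\cite{AS,BN}. Those bounds depend on the state dimension, and they compare the growth rate with an ellipsoidal norm rather than with spectral radii of frozen modes. To our knowledge, neither line of work gives a bound of smaller order than $n$ for the loop~\eqref{loop.eq}, or an example in which the loss grows with $n$.

The aim of this paper is to find the correct factor. Let $\cC_n$ be the set of all $n\times n$ correlation matrices, and put
\[
 \nu_0:=\rho(\cL_I),\qquad \nuc:=\max_{\G\in\cC_n}\rho(\cL_\G).
\]
Thus $1/\nu_0$ is the variance margin for uncorrelated gains, and $1/\nuc$ is the margin for the worst constant correlation. Let $1/\nuv$ be the margin over all schedules. Finally, define
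\begin{equation}\label{eta.eq}
 \eta:=\inf_{\Theta}\ \bar\sigma\Big(\sum_{s=1}^\infty \big(\Theta M_s\Theta^{-1}\big)\otimes\big(\Theta M_s\Theta^{-1}\big)\Big),
\end{equation}
where $\Theta$ ranges over positive diagonal matrices and $\bar\sigma$ is the largest singular value.

There are two main results. The first is a construction. If $\sqrt n$ is the order of a Hadamard matrix, there is a finite impulse response system with
\[
 \rho(\cL_\G)=1\ \text{ for every }\G\in\cC_n,\qquad \nuv=\sqrt n .
\]
The loop gain test reports that correlations have no effect on this system's margin. Yet a periodic schedule divides the margin by $\sqrt n$, with each individual gain an i.i.d.\ sequence of values $\pm\sigma$. The second result shows that no system does worse:
\begin{equation}\label{preview.eq}
 \nuc\le\nuv\le\eta\le\sqrt{n\,\nu_0\,\nuc}\le\sqrt n\,\nuc .
\end{equation}
It is essential here that $\nuc$ is a maximum over all of $\cC_n$. For a smaller convex set of correlation matrices, the corresponding loss can be $n/2$.

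Section~\ref{prelim.sec} reduces MSS to a deterministic recursion. Section~\ref{example.sec} gives the construction, starting with four gains, and Section~\ref{stab.sec} proves~\eqref{preview.eq}. Section~\ref{special.sec} shows that $\eta$ has the best guarantee available from $\Phi$ alone in the Hadamard dimensions, and examines restricted schedules. Section~\ref{ss.sec} compares $\eta$ with quadratic Lyapunov functions, and Section~\ref{conc.sec} lists open questions. The technical lemmas are proved in the Appendix.

\section{Preliminaries and Basic Results}\label{prelim.sec}

Matrices are real, time runs over $\{0,1,\dots\}$, and initial conditions are zero. Throughout, $\cM$ is strictly causal with finite $H^2$ norm. The random vectors $\gamma(t)$, $d_t$, $w_t$, $t\ge0$, are all mutually independent, with zero mean and finite covariance.

\subsection*{Notation Summary}

\begin{itemize}
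\item $X^*$ is the transpose, $\ip XY:=\tr(X^*Y)$, and $\|X\|$ is the Frobenius norm. Matrix inequalities refer to the semidefinite order.
\item $\one$ is the all-ones vector, $J:=\one\one^*$, and $e_i$ are the coordinate vectors. $\Diag(Z)$ is the diagonal part of a matrix $Z$.
\item $\cC_n:=\{\G\ge0:\ \G_{ii}=1\text{ for all }i\}$.
\item An operator on matrices is \emph{completely positive} if it has the form $X\mapsto\sum_sK_sXK_s^*$ with $\sum_s\|K_s\|^2<\infty$. It is \emph{strictly positive} if it maps every nonzero $X\ge0$ to a positive definite matrix.
\item $\Phi^*$ and $\|\Phi\|$ are the adjoint and the induced norm for the Frobenius inner product on $\R^{n\times n}$.
\end{itemize}

Put $\Phi_\Theta(X):=\Theta\,\Phi(\Theta^{-1}X\Theta^{-1})\,\Theta$. Then~\eqref{eta.eq} reads $\eta=\inf_\Theta\|\Phi_\Theta\|$. The numbers $\nu_0$, $\nuc$ and $\eta$ depend only on $\Phi$, and make sense for any completely positive operator.

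For $\G\in\cC_n$, the map $X\mapsto\G\circ X$ is completely positive, preserves the trace, and fixes diagonal matrices. In particular, it preserves positive definiteness. It does not increase $\|X\|$, because $|\G_{ij}|\le1$. It also commutes with $X\mapsto\Theta X\Theta$, so replacing $\Phi$ by $\Phi_\Theta$ leaves every $\rho(\cL_\G)$ unchanged.

\subsection{The Covariance Recursion}

The loop~\eqref{loop.eq} is called MSS if its signals have bounded variances whenever $d$ and $w$ do.

By strict causality, $y_t$ depends only on the noises before time $t$. Given those noises, $u_t$ has zero conditional mean, so $u$ is white. Write $\Ub_t$, $\Yb_t$, $\mathbf D_t$, $\mathbf W_t$ for the covariance matrices. Independence gives, as in~\cite{BF},
\[
 \Ub_t=\sigma^2\G_t\circ(\Yb_t+\mathbf D_t)+\mathbf W_t,\quad
 \Yb_t=\sum_{s\ge1}M_s\Ub_{t-s}M_s^*,
\]
with $\Ub_t=0$ for $t<0$. Every operation in this recursion preserves the semidefinite order. The forcing term $\sigma^2\G_t\circ\mathbf D_t+\mathbf W_t$ lies between $0$ and a constant multiple of $I$, and it can equal $I$. Hence the loop is MSS if and only if the solution of
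\begin{equation}\label{rec.eq}
 \Ub_t=\sigma^2\,\G_t\circ\Big(\sum_{s\ge1}M_s\Ub_{t-s}M_s^*\Big)+I,\qquad t\ge0,
\end{equation}
is bounded. Induction on $t$ and the Schur product theorem give the following comparison.

\begin{lemma}\label{compare.lem}
Suppose that $\sigma^2\G_t\le\tilde\sigma^2\tilde\G_t$ for all $t$. If the loop is MSS with variance $\tilde\sigma^2$ and schedule $\{\tilde\G_t\}$, then it is MSS with variance $\sigma^2$ and schedule $\{\G_t\}$.
\end{lemma}

\begin{definition}
$\nuv$ is the infimum of $1/\sigma^2$ over all $\sigma>0$ for which the loop is MSS under every schedule in $\cC_n$.
\end{definition}

Lemma~\ref{compare.lem}, the bound $\G_t\le nI$, and the theorem of~\cite{BF} quoted after~\eqref{LGO.eq} give
\begin{equation}\label{easy.eq}
 \nu_0\le\nuc\le\nuv\le n\,\nu_0 .
\end{equation}

\subsection{Perron--Frobenius Properties}

We record a standard fact in the form needed below.

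\begin{lemma}\label{PF.lem}
Let $\Psi$ be completely positive and strictly positive.
\begin{enumerate}
\item $\rho(\Psi)$ is a positive, simple eigenvalue of the restriction of $\Psi$ to symmetric matrices. It has a positive definite eigenmatrix.
\item There are $X,Y>0$ of unit norm with $\Psi(X)=\|\Psi\|Y$ and $\Psi^*(Y)=\|\Psi\|X$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\lambda$ be the spectral radius of the restriction. By the Perron--Frobenius theorem for cones~\cite[Ch.~1]{BP}, $\lambda$ is a positive simple eigenvalue with an eigenmatrix $Z>0$. The extension of $\Psi$ to complex matrices preserves the Hermitian order. Any Hermitian $K$ satisfies $-cZ\le K\le cZ$ for some $c$, so $\lambda^{-j}\Psi^j(K)$ is bounded in $j$. Hermitian matrices span all complex matrices, and therefore $\rho(\Psi)=\lambda$.

Strict positivity means that $\ip Y{\Psi(X)}>0$ for all nonzero $X,Y\ge0$, so it passes to $\Psi^*$. Part 2 follows by applying part 1 to $\Psi^*\Psi$.
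\end{IEEEproof}

\section{Destabilizing Schedules}\label{example.sec}

\subsection{Four Gains}

The mechanism is already visible for $n=4$. Take
\begin{align*}
 a_0&=\tfrac14(1,1,1,1)^*,& a_1&=\tfrac14(1,1,-1,-1)^*,\\
 b_0&=(1,1,1,1)^*,& b_1&=(1,-1,1,-1)^*,
\end{align*}
and let the only nonzero impulse response matrices be
\[
 M_1=a_1b_0^*,\quad M_2=a_0b_0^*,\quad M_3=a_0b_1^*,\quad M_4=a_1b_1^* .
\]
The system reads its input along $b_0,b_1$ and writes its output along $a_0,a_1$. The gains pass variance from $a_k$ to $b_l$ with weight $(a_k\circ b_l)^*\G(a_k\circ b_l)$. The four vectors $a_k\circ b_l$ are orthogonal with squared length $1/4$. The four weights therefore sum to one for every $\G\in\cC_4$, and this sum is $\rho(\cL_\G)$.

Now put the whole weight on $(a_0,b_0)$ at even times, and on $(a_1,b_1)$ at odd times. The delays are arranged so that the resulting outputs arrive along $a_0$ at even times and along $a_1$ at odd times. Both directions then receive full weight, and the loop gain doubles.

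\subsection{The General Construction}

Let $k,l$ range over $\{0,\dots,m-1\}$. Define $s(k,l)$ to be the integer in $\{ml+1,\dots,ml+m\}$ with
\begin{equation}\label{delay.eq}
 s(k,l)\equiv k-l \pmod m .
\end{equation}
This is a bijection onto $\{1,\dots,m^2\}$. Given vectors $a_k,b_l\in\R^n$, define $\cM$ by
\begin{equation}\label{system.eq}
 M_{s(k,l)}:=a_kb_l^*,\qquad M_s:=0\ \text{ for }s>m^2 .
\end{equation}
Write $\Ab:=\sum_ka_ka_k^*$ and $\Bb:=\sum_lb_lb_l^*$.

\begin{lemma}\label{construct.lem}
For the system~\eqref{system.eq}, $\Phi(X)=\ip\Bb X\,\Ab$ and
\begin{equation}\label{frozen.eq}
 \rho(\cL_\G)=\ip{\Ab\circ\Bb}{\G}.
\end{equation}
Suppose also that $g_k\in\{\pm1\}^n$ and $\big(b_k^*(g_k\circ a_k)\big)^2=\beta$ for every $k$. If $\sigma^2m\beta\ge1$, then the loop is not MSS under the schedule $\G_t=g_kg_k^*$, $k=t\bmod m$.
\end{lemma}
\begin{IEEEproof}
The formula for $\Phi$ is immediate. The operator $\cL_\G(X)=\ip\Bb X\,\G\circ\Ab$ has rank at most one, and its only possible nonzero eigenvalue is $\ip\Bb{\G\circ\Ab}\ge0$. This gives~\eqref{frozen.eq}.

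Let $\Ub$ solve~\eqref{rec.eq}, and put $x_t:=b_k^*\Ub_tb_k$ with $k=t\bmod m$. By~\eqref{delay.eq}, $t-s(k,l)\equiv l\pmod m$. Keeping only the delays $s(k,l)$ with this value of $k$ gives
\[
 \sum_sM_s\Ub_{t-s}M_s^*\ \ge\ a_ka_k^*\sum_{l}x_{t-s(k,l)} .
\]
Since $(g_kg_k^*)\circ(a_ka_k^*)=(g_k\circ a_k)(g_k\circ a_k)^*$, we obtain
\[
 x_t\ \ge\ \sigma^2\beta\sum_{l}x_{t-s(k,l)}+\delta,\qquad t\ge0,
\]
where $\delta:=\min_k\|b_k\|^2>0$. The sum has $m$ nonnegative terms, each with delay at most $m^2$. Induction on $j\ge1$ now gives $x_t\ge j\delta$ for all $t\ge(j-1)m^2$.
\end{IEEEproof}

This schedule is realized by $\gamma(t)=\sigma\xi_t\,g_{t\bmod m}$, where the $\xi_t$ are independent fair signs. Each gain, viewed alone, is then an i.i.d.\ sequence.

Recall that a Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal columns.

\begin{theorem}\label{lower.thm}
Let $n=qm^2$, where $q\ge1$ is an integer and $m$ is the order of a Hadamard matrix. There is a system with impulse response of length $m^2$ for which
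\[
 \nu_0=1,\qquad \nuc=q,\qquad \nuv\ge mq=\sqrt{n\,\nu_0\,\nuc}.
\]
A schedule of period $m$ destabilizes it at $\sigma^2=1/(mq)$. If $q=1$, then $\rho(\cL_\G)=1$ for every $\G\in\cC_n$.
\end{theorem}
\begin{IEEEproof}
Let $h_0,\dots,h_{m-1}$ be the columns of the Hadamard matrix, so that $\sum_kh_kh_k^*=mI$. With $c:=1/(m\sqrt n)$, set
\begin{equation}\label{had.eq}
\begin{aligned}
 a_k&:=c\,h_k\otimes\one_m\otimes\one_q,\\
 b_k&:=\one_m\otimes h_k\otimes\one_q,\\
 g_k&:=h_k\otimes h_k\otimes\one_q .
\end{aligned}
\end{equation}
Then $\Ab=c^2m\,I_m\otimes J_m\otimes J_q$ and $\Bb=m\,J_m\otimes I_m\otimes J_q$. Hence
\[
 \Ab\circ\Bb=\tfrac1n\,I_{m^2}\otimes J_q .
\]
By~\eqref{frozen.eq}, $\rho(\cL_I)=1$, and the maximum over $\cC_n$ is $q$, attained at $\G=J$. For $q=1$, we get $\rho(\cL_\G)=\tr(\G)/n=1$.

Finally, $g_k\circ a_k=c\,b_k$ and $\|b_k\|^2=n$. Lemma~\ref{construct.lem} applies with $\beta=c^2n^2=q$.
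\end{IEEEproof}

\section{Mean-Square Stability Conditions}\label{stab.sec}

This section shows that the systems above are extremal. We first prove that $\eta$ certifies stability under every schedule. We then bound $\eta$ by the loop gains of two constant correlation matrices.

\subsection{A Test for All Schedules}

\begin{theorem}\label{test.thm}
If $\sigma^2\eta<1$, then the loop~\eqref{loop.eq} is MSS under every schedule in $\cC_n$. Consequently $\nuv\le\eta$.
\end{theorem}
\begin{IEEEproof}
Choose $\Theta$ with $\sigma^2\|\Phi_\Theta\|<1$. The sequence $\Theta\Ub_t\Theta$ satisfies~\eqref{rec.eq} with $\Theta M_s\Theta^{-1}$ in place of $M_s$ and $\Theta^2$ in place of $I$. We may therefore assume that $\sigma^2\|\Phi\|<1$, with a constant forcing term $F\ge0$.

For a finitely supported sequence $\Vb=\{\Vb_t\}_{t\in\Z}$ of positive semidefinite matrices, let
\[
 (\cT_N\Vb)_t:=\sum_{s=1}^NM_s\Vb_{t-s}M_s^* .
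\]
Appendix~\ref{l2.app} shows that, for every finite $N$,
\begin{equation}\label{l2.eq}
 \sum_t\|(\cT_N\Vb)_t\|^2\le\|\Phi\|^2\sum_t\|\Vb_t\|^2 .
\end{equation}
To turn this into a bound that is uniform in time, take $\alpha>0$ and use the norm
\[
 |\Vb|_\alpha:=\sup_{\tau\in\Z}\Big(\sum_te^{-2\alpha|t-\tau|}\|\Vb_t\|^2\Big)^{1/2}.
\]
It is shift invariant. For a constant $c_\alpha$, it satisfies $\sup_t\|\Vb_t\|\le|\Vb|_\alpha\le c_\alpha\sup_t\|\Vb_t\|$.

Fix $\tau$ and put $\omega_t:=e^{-\alpha|t-\tau|}$. For $s\le N$ we have $\omega_t\le e^{\alpha N}\omega_{t-s}$, so
\[
 0\le\omega_t(\cT_N\Vb)_t\le e^{\alpha N}\big(\cT_N(\omega\Vb)\big)_t .
\]
The Frobenius norm is monotone on positive semidefinite matrices. Thus~\eqref{l2.eq} gives $|\cT_N\Vb|_\alpha\le e^{\alpha N}\|\Phi\|\,|\Vb|_\alpha$. Bounding the terms with $s>N$ by the triangle inequality yields $\sigma^2|\cT_\infty\Vb|_\alpha\le\theta\,|\Vb|_\alpha$, where
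\[
 \theta:=\sigma^2\Big(e^{\alpha N}\|\Phi\|+\sum_{s>N}\|M_s\|^2\Big).
\]
Choose $N$ large, and then $\alpha$ small, so that $\theta<1$.

Now let $\Vb$ equal $\Ub$ on $[0,T]$ and vanish elsewhere. Entrywise multiplication by $\G_t$ does not increase the norm, so causality gives
\[
 \|\Vb_t\|\le\sigma^2\|(\cT_\infty\Vb)_t\|+\|F\|\quad\text{for all }t .
\]
Hence $|\Vb|_\alpha\le c_\alpha\|F\|/(1-\theta)$. This bound depends on neither $T$ nor the schedule.
\end{IEEEproof}

\subsection{Comparison with Constant Correlations}

We now need lower bounds on spectral radii in terms of a norm. They come from a logarithmic potential. For a matrix $P\ge0$ of trace one, the function $Z\mapsto\tr(P\log Z)$ increases by exactly $\log\lambda$ when $Z$ is multiplied by $\lambda$. A lower bound on its increase around the loop, valid for all $Z>0$, therefore bounds the Perron eigenvalue from below.

Write $H(P):=-\tr(P\log P)$. The next three lemmas are proved in Appendices~\ref{balance.app}--\ref{gain.app}. The first selects the potential.

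\begin{lemma}\label{balance.lem}
Let $\Phi$ be completely positive and strictly positive. Then $\inf_\Theta\|\Phi_\Theta\|$ is attained. After $\Phi$ is replaced by a minimizing $\Phi_\Theta$, there are $X,Y>0$ of unit norm with
\begin{equation}\label{sing.eq}
 \Phi(X)=\eta Y,\qquad \Phi^*(Y)=\eta X,\qquad \|\Phi\|=\eta,
\end{equation}
such that $P:=X^2$ and $Q:=Y^2$ have the same diagonal.
\end{lemma}

The second follows the potential through the system.

\begin{lemma}\label{forward.lem}
With $\Phi$, $P$ and $Q$ as in the conclusion of Lemma~\ref{balance.lem}, every $Z>0$ satisfies
\[
 \tr\big(Q\log\Phi(Z)\big)\ge\tr(P\log Z)+\log\eta+\tfrac12\big(H(P)-H(Q)\big).
\]
\end{lemma}

The third follows it through the gains, in two different ways.

\begin{lemma}\label{gain.lem}
Let $P,Q>0$ be $n\times n$ matrices of trace one with the same diagonal $(p_1,\dots,p_n)$. Then
\begin{equation}\label{gstar.eq}
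 \widehat\G_{ij}:=\frac{P_{ij}\,Q_{ij}}{p_i\,p_j}
\end{equation}
defines a correlation matrix, and every $Z>0$ satisfies
\begin{align}
 \tr\big(P\log(I\circ Z)\big)&\ge\tr(Q\log Z)+H(Q)-\log n, \label{inc.eq}\\
 \tr\big(P\log(\widehat\G\circ Z)\big)&\ge\tr(Q\log Z)-H(P). \label{coh.eq}
\end{align}
\end{lemma}

The choice~\eqref{gstar.eq} was suggested by Vyb\'iral's inequality $\G\circ\G\ge J/n$ for $\G\in\cC_n$~\cite{Vyb}, although the proof does not use that inequality.

\begin{theorem}\label{upper.thm}
Every strictly causal $n\times n$ LTI system of finite $H^2$ norm satisfies
\[
 \eta^2\ \le\ n\,\nu_0\,\nuc .
\]
\end{theorem}
\begin{IEEEproof}
Suppose first that $\Phi$ is strictly positive. Scale it as in Lemma~\ref{balance.lem}, which changes none of the three quantities. Put $h:=\tfrac12\big(H(P)+H(Q)\big)$. Apply Lemma~\ref{gain.lem} to the matrix $\Phi(Z)$, and then use Lemma~\ref{forward.lem}. For every $Z>0$, this gives
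\begin{align*}
 \tr\big(P\log\cL_I(Z)\big)&\ge\tr(P\log Z)+\log\eta+h-\log n,\\
 \tr\big(P\log\cL_{\widehat\G}(Z)\big)&\ge\tr(P\log Z)+\log\eta-h .
\end{align*}
Both loop gain operators are completely positive and strictly positive. In each line, take $Z$ to be the positive definite eigenmatrix from Lemma~\ref{PF.lem}. The terms $\tr(P\log Z)$ cancel, leaving
\begin{equation}\label{two.eq}
 \rho(\cL_I)\ge\frac{\eta\,e^{h}}{n},\qquad \rho(\cL_{\widehat\G})\ge\eta\,e^{-h}.
\end{equation}
Multiplying these two inequalities proves the claim.

In general, let $\Phi^\epsilon(X):=\Phi(X)+\epsilon\tr(X)I$. For $\epsilon>0$, this operator is completely positive and strictly positive. By part 2 of Lemma~\ref{PF.lem}, $\|\Phi^\epsilon_\Theta\|$ is the maximum of $\ip Y{\Phi^\epsilon_\Theta(X)}$ over $X,Y\ge0$ of unit norm. It is therefore nondecreasing in $\epsilon>0$, and by continuity it is at least $\|\Phi_\Theta\|$. Thus
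\[
 \eta(\Phi)^2\le\eta(\Phi^\epsilon)^2\le n\,\nu_0(\Phi^\epsilon)\,\nuc(\Phi^\epsilon).
\]
The spectral radius is continuous and $\cC_n$ is compact, so the right side tends to $n\,\nu_0\,\nuc$ as $\epsilon\to0$.
\end{IEEEproof}

The bounds~\eqref{two.eq} explain the square root. If the entropy $h$ is large, uncorrelated gains already have a large loop gain. If it is small, the correlation $\widehat\G$ does. The two estimates meet at $e^h=\sqrt n$.

\begin{corollary}\label{main.cor}
The inequalities~\eqref{preview.eq} hold for every strictly causal $n\times n$ system of finite $H^2$ norm. Let $\kappa_n$ be the supremum of $\nuv/\nuc$ over all such systems with $\nuc>0$. Then
\[
 \tfrac12\sqrt n<\kappa_n\le\sqrt n,\qquad \lim_{n\to\infty}\kappa_n/\sqrt n=1 .
\]
If $\sqrt n$ is the order of a Hadamard matrix, then $\kappa_n=\sqrt n$ and the supremum is attained.
\end{corollary}
\begin{IEEEproof}
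Combine~\eqref{easy.eq} with Theorems~\ref{test.thm} and~\ref{upper.thm} to get~\eqref{preview.eq}. For a Hadamard order $m\le\sqrt n$, take $q=1$ in Theorem~\ref{lower.thm} and add $n-m^2$ zero rows and columns. This shows $\kappa_n\ge m$. Every power of two is a Hadamard order. So is $p+1$ for each prime $p\equiv3\pmod 4$~\cite{Paley}. The prime number theorem for arithmetic progressions then allows $m=(1-o(1))\sqrt n$.
\end{IEEEproof}

For every $q$, the systems of Theorem~\ref{lower.thm} satisfy $\nuv=\eta=\sqrt{n\,\nu_0\,\nuc}$. The finer bound in~\eqref{preview.eq} is thus attained as well.

\section{Special Structures and Restricted Schedules}\label{special.sec}

\subsection{Systems with the Same Loop Gain Operators}

For a constant correlation, the inner products of the subsystems' impulse responses determine the margin exactly~\cite{BF}. For schedules, they may leave it uncertain by the full factor $\sqrt n$.

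\begin{theorem}\label{twin.thm}
Let $m=\sqrt n$ be the order of a Hadamard matrix. There are two systems with the same operator $\Phi$, one with $\nuv=\sqrt n$ and the other with $\nuv=1$. Consequently, if a function $f$ satisfies $\nuv\le f(\Phi)\le C\,\nuv$ for all $n\times n$ systems, then $C\ge\sqrt n$. The choice $f=\eta$ achieves $C=\sqrt n$.
\end{theorem}
\begin{IEEEproof}
The first system is given by~\eqref{had.eq} with $q=1$. For the second, replace $h_k$ by $\sqrt m\,e_k$ in the definitions of $a_k$ and $b_k$. This leaves $\Ab$ and $\Bb$ unchanged, and hence also $\Phi$. Now $a_k\circ b_l=(e_k\otimes e_l)/\sqrt n$, so
\[
 b_l^*\big(\G\circ a_ka_k^*\big)b_l=1/n\qquad\text{for all }\G\in\cC_n .
\]
Put $x_{t,l}:=b_l^*\Ub_tb_l$. Under any schedule, \eqref{rec.eq} gives
\[
 x_{t,l}=\frac{\sigma^2}{n}\sum_{k,j}x_{t-s(k,j),\,j}+n .
\]
The sum has $n$ terms. If $\sigma^2<1$, induction gives $x_{t,l}\le n/(1-\sigma^2)$. The matrix $\sum_sM_s\Ub_{t-s}M_s^*$ equals $\sum_{k,j}x_{t-s(k,j),\,j}\,a_ka_k^*$, so $\Ub$ is bounded. Hence $\nuv\le1=\nuc$, and equality holds by~\eqref{easy.eq}.

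The first system forces $f(\Phi)\ge\sqrt n$, and the second forces $f(\Phi)\le C$. The last assertion follows from~\eqref{preview.eq}.
\end{IEEEproof}

This obstruction holds regardless of how much computation is spent on $f$.

\subsection{Few Values and Slow Variation}

A schedule that takes only $k$ values is dominated by $k$ times their average. This is the averaging bound of~\cite{BN}. By Lemma~\ref{compare.lem}, the loop is then MSS whenever $k\sigma^2\nuc<1$. The schedule in Theorem~\ref{lower.thm} loses a factor $m$ with $m$ values, so its period is as short as possible.

A limit on the rate of variation, chosen independently of the system, does not reduce the worst-case loss. Replace each delay $s$ in Theorem~\ref{lower.thm} by $Ns$, which leaves $\Phi$ unchanged. Use the original schedule at the times $0,N,2N,\dots$, and interpolate linearly between them. The entries of $\G_t$ then change by at most $2/N$ per step. The subsequence $\{\Ub_{Nt}\}$ obeys the original recursion, and is still unbounded at $\sigma^2=1/(mq)$.

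\subsection{Partially Known Correlations}

Let $\cK\subseteq\cC_n$ be nonempty, compact and convex. Define $\nuc^\cK$ and $\nuv^\cK$ by restricting all correlation matrices to $\cK$. The next result shows that the square-root bound cannot follow from convexity and monotonicity alone.

\begin{theorem}\label{subset.thm}
For every such $\cK$ and every system, $\nuv^\cK\le n\,\nuc^\cK$. For every even $n$, there are a set $\cK$ and a system with $\nuc^\cK=1$ and $\nuv^\cK\ge n/2$.
\end{theorem}
\begin{IEEEproof}
The upper bound is the determinant argument from optimal design~\cite{KW}. Restrict all members of $\cK$ to the sum $E$ of their ranges. By convexity, some member is positive definite on $E$. Let $\G_o\in\cK$ maximize the determinant on $E$. Differentiating $\log\det$ along the segment from $\G_o$ to $\G\in\cK$ gives $\tr(\G_o^{-1}\G)\le\dim E\le n$. Hence $\G\le n\G_o$, and Lemma~\ref{compare.lem} applies.

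For the example, let $n=2m$ and use~\eqref{system.eq} with
\begin{gather*}
 a_k:=\tfrac12\,e_k\otimes(1,1)^*,\qquad b_k:=e_k\otimes(1,-1)^*,\\
 g_k:=\one_n-2\,e_k\otimes(0,1)^* .
\end{gather*}
Let $\cK$ be the convex hull of the matrices $g_jg_j^*$. The number $b_l^*(g_j\circ a_k)$ is one if $j=k=l$, and zero otherwise. Thus~\eqref{frozen.eq} equals one at each $g_jg_j^*$, and by linearity on all of $\cK$. Lemma~\ref{construct.lem} with $\beta=1$ gives $\nuv^\cK\ge m$.
\end{IEEEproof}

\section{State Space Methods and Computations}\label{ss.sec}

\subsection{Computing the Test}

Let $\cM$ have a realization $(A,B,C)$ with $\rho(A)<1$. As in~\cite{BF}, $\Phi(X)=CGC^*$, where $G$ solves the Lyapunov equation $G-AGA^*=BXB^*$. Solving it for a basis of matrices $X$ produces $K:=\sum_sM_s\otimes M_s$, and
\[
 \eta=\inf_\Theta\ \bar\sigma\big((\Theta\otimes\Theta)\,K\,(\Theta\otimes\Theta)^{-1}\big).
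\]
The function $\Lambda\mapsto\bar\sigma(e^\Lambda Ke^{-\Lambda})$ is convex on diagonal matrices~\cite{SO}, and $\log(\Theta\otimes\Theta)$ is linear in $\log\Theta$. Once $K$ is formed, computing $\eta$ is therefore a convex problem in $n$ variables, whatever the state dimension.

\subsection{Common Quadratic Lyapunov Functions}

The usual state space test asks for one matrix $\Pi>0$ such that, for all $\G\in\cC_n$,
\begin{equation}\label{lmi.eq}
 \Pi-A^*\Pi A>\sigma^2\,C^*\big(\G\circ(B^*\Pi B)\big)C .
\end{equation}
Even if this infinite family of inequalities is solved exactly, it can lose a factor $n$.

\begin{theorem}\label{lmi.thm}
For every $n$, there is an $n\times n$ system with $\nuv=1$ and a minimal realization for which~\eqref{lmi.eq} is infeasible whenever $\sigma^2\ge1/n$. For the same system, Theorem~\ref{test.thm} certifies MSS for all $\sigma^2<1/\sqrt n$.
\end{theorem}
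\begin{IEEEproof}
Let $A$ be the $n\times n$ shift, with $Ae_i=e_{i+1}$ for $i<n$ and $Ae_n=0$. Take $B=e_1\one^*/\sqrt n$ and $C=I$. This realization is minimal, and $M_s=e_s\one^*/\sqrt n$ for $1\le s\le n$. The sum in~\eqref{rec.eq} is always diagonal, so the schedule has no effect. Hence $\nuv=\nuc=\nu_0=\rho(J/n)=1$. Theorem~\ref{upper.thm} gives $\eta\le\sqrt n$.

Suppose that~\eqref{lmi.eq} holds, and put $R:=\Pi-A^*\Pi A>0$. Then $\tr R=\Pi_{11}$ and $B^*\Pi B=(\tr R/n)J$. Taking $\G=gg^*$ with $g\in\{\pm1\}^n$ gives
\[
 \sigma^2\,\frac{\tr R}{n}\;g^*R^{-1}g<1 .
\]
Averaging over all $g$ yields $\sigma^2\tr(R)\tr(R^{-1})<n$. Since $\tr(R)\tr(R^{-1})\ge n^2$, we get $\sigma^2<1/n$.
\end{IEEEproof}

This compares worst-case guarantees. We do not claim that $\eta$ is the less conservative test for every system.

\section{Conclusions and Discussion}\label{conc.sec}

The loop gain condition of~\cite{BF}, imposed for all constant correlation matrices, extends to all deterministic schedules once the allowed variance is divided by $\sqrt n$. This factor is exact when $\sqrt n$ is a Hadamard order, and asymptotically exact in general. In the Hadamard dimensions, any test with a better guarantee must use more about the system than the inner products of its impulse responses.

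Two questions remain open. We have not found the exact value of $\kappa_n$ in the other dimensions. Also, our extremal systems have impulse responses of length $n$, and we do not know the largest loss when the length is bounded. The upper bounds use independence over time, and do not cover correlations chosen as a function of the signals in the loop.

\appendix

\subsection{Matrix Inequalities Used}

We use four classical results, with the convention $0\log0=0$.

\begin{itemize}
\item[(F1)] For any $M$, the function $(A,B)\mapsto\tr(A^{1/2}MB^{1/2}M^*)$ is jointly concave on positive semidefinite pairs~\cite{Lieb}. It is homogeneous of degree one, and hence superadditive.

\item[(F2)] If $\Psi$ is completely positive and $\Psi(I)=I$, then $\log\Psi(Z)\ge\Psi(\log Z)$ for all $Z>0$. This is the operator Jensen inequality~\cite{Choi}.

\item[(F3)] Let $S(A\|B):=\tr\big(A(\log A-\log B)\big)$ for $A\ge0$ and $B>0$. If $\Psi$ is completely positive and trace preserving, and $\Psi(B)>0$, then $S(\Psi(A)\|\Psi(B))\le S(A\|B)$~\cite{Lind}.

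\item[(F4)] If $Q\ge0$ has trace one and $Z,\Lambda>0$, then
\[
 \tr\big(Q(\log Z-\log\Lambda)\big)+H(Q)\le\log\tr(Z\Lambda^{-1}).
\]
This combines the Gibbs variational inequality with the Golden--Thompson inequality~\cite{Carlen}.
\end{itemize}

Both (F2) and (F3) apply to $\Psi(X)=\G\circ X$ with $\G\in\cC_n$.

\subsection{Proof of Inequality~\eqref{l2.eq}}\label{l2.app}

The inequality is a form of Haagerup's Cauchy--Schwarz inequality~\cite{Haag}. We derive it from (F1). Let $\Yb:=\cT_N\Vb$, which is again finitely supported and positive semidefinite. Put
\[
 \widetilde V:=\Big(\sum_t\Vb_t^2\Big)^{1/2},\qquad \widetilde Y:=\Big(\sum_t\Yb_t^2\Big)^{1/2}.
\]
For fixed $s$, superadditivity over the pairs $(\Yb_t^2,\Vb_{t-s}^2)$ gives
\[
 \sum_t\tr\big(\Yb_tM_s\Vb_{t-s}M_s^*\big)\le\tr\big(\widetilde YM_s\widetilde VM_s^*\big).
\]
Sum over $s\le N$. The left side becomes $\sum_t\|\Yb_t\|^2=\|\widetilde Y\|^2$. On the right, the terms with $s>N$ are nonnegative and may be added. Therefore
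\[
 \|\widetilde Y\|^2\le\ip{\widetilde Y}{\Phi(\widetilde V)}\le\|\Phi\|\,\|\widetilde Y\|\,\|\widetilde V\| .
\]
Since $\|\widetilde V\|^2=\sum_t\|\Vb_t\|^2$, this proves~\eqref{l2.eq}.

\subsection{Proof of Lemma~\ref{balance.lem}}\label{balance.app}

The norm $\|\Phi_\Theta\|$ is continuous in $\Theta$, and is unchanged when $\Theta$ is multiplied by a positive scalar. For all $i,j$,
\[
 \|\Phi_\Theta\|\ge\frac{\Theta_{ii}^2}{\Theta_{jj}^2}\,\ip{e_ie_i^*}{\Phi(e_je_j^*)},
\]
and each of these inner products is positive. With the normalization $\Theta_{11}=1$, the sublevel sets are thus compact, and a minimizer exists. Absorb it into $\Phi$. Part 2 of Lemma~\ref{PF.lem} then gives $X$ and $Y$ satisfying~\eqref{sing.eq}.

Fix $i$, and let $E:=e_ie_i^*$ and $\Theta(\tau):=e^{\tau E}$. Define
\[
 f(\tau):=\|\Phi_{\Theta(\tau)}\|,\qquad g(\tau):=\ip Y{\Phi_{\Theta(\tau)}(X)} .
\]
By Lemma~\ref{PF.lem}, $f(\tau)^2$ is a simple eigenvalue of $\Phi_{\Theta(\tau)}^*\Phi_{\Theta(\tau)}$ on symmetric matrices. Hence $f$ is differentiable, and minimality gives $f'(0)=0$. Since $g\le f$ with equality at $0$, we also have $g'(0)=0$. By~\eqref{sing.eq},
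\begin{align*}
 g'(0)&=\ip{EY+YE}{\Phi(X)}-\ip{\Phi^*(Y)}{EX+XE}\\
 &=2\eta\,\big((Y^2)_{ii}-(X^2)_{ii}\big).
\end{align*}
The diagonals of $X^2$ and $Y^2$ therefore agree.

\subsection{Proof of Lemma~\ref{forward.lem}}\label{forward.app}

We adapt the relative modular operator argument of Petz~\cite{Petz}. Put $\Psi:=\Phi/\eta$, so that $\|\Psi^*\|=1$, $\Psi(X)=Y$ and $\Psi^*(Y)=X$. Define two operators on $\R^{n\times n}$ by
\[
 \Delta(K):=ZKX^{-1},\qquad \Delta'(K):=\Psi(Z)KY^{-1}.
\]
Both are self-adjoint and positive definite.

For any $K$, the block matrix
\[
 \begin{bmatrix}KY^{-1}K^*&K\\K^*&Y\end{bmatrix}
\]
is positive semidefinite. By complete positivity, it remains so when $\Psi^*$ is applied to each block. Taking a Schur complement gives
\[
 \Psi^*(K)\,X^{-1}\,\Psi^*(K)^*\le\Psi^*\big(KY^{-1}K^*\big).
\]
The inner product of each side with $Z$ yields
\begin{equation}\label{modular.eq}
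 \ip{\Psi^*(K)}{\Delta\Psi^*(K)}\le\ip K{\Delta'K}.
\end{equation}

For $\tau>0$, we have the variational formula
\[
 \ip X{(\tau+\Delta)^{-1}X}=\max_{L}\ \big\{2\ip XL-\ip L{(\tau+\Delta)L}\big\}.
\]
Restrict the maximum to $L=\Psi^*(K)$. Then $\ip XL=\ip YK$ and $\|L\|\le\|K\|$. Together with~\eqref{modular.eq}, this gives
\begin{align*}
 \ip X{(\tau+\Delta)^{-1}X}&\ge\max_K\ \big\{2\ip YK-\ip K{(\tau+\Delta')K}\big\}\\
 &=\ip Y{(\tau+\Delta')^{-1}Y}.
\end{align*}
Now use $\|X\|=\|Y\|=1$ and the identity
\[
 \log x=\int_0^\infty\Big(\frac1{1+\tau}-\frac1{x+\tau}\Big)d\tau
\]
to conclude that $\ip X{(\log\Delta)X}\le\ip Y{(\log\Delta')Y}$.

Left and right multiplications commute, so $(\log\Delta)(K)=(\log Z)K-K\log X$. Since $\log X=\frac12\log P$, and similarly for $Y$,
\begin{align*}
 \ip X{(\log\Delta)X}&=\tr(P\log Z)+\tfrac12H(P),\\
 \ip Y{(\log\Delta')Y}&=\tr\big(Q\log\Phi(Z)\big)-\log\eta+\tfrac12H(Q).
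\end{align*}
The lemma follows.

\subsection{Proof of Lemma~\ref{gain.lem}}\label{gain.app}

Apply (F4) with $\Lambda:=I\circ Z=\Diag(Z)$, for which $\tr(Z\Lambda^{-1})=n$. The matrix $\log\Lambda$ is diagonal, and $P$ and $Q$ have the same diagonal. Hence $\tr(Q\log\Lambda)=\tr(P\log\Lambda)$, and~\eqref{inc.eq} follows.

For~\eqref{coh.eq}, let $v$ be the unit vector with entries $\sqrt{p_i}$. Define the correlation matrices
\[
 (\G_P)_{ij}:=\frac{P_{ij}}{v_iv_j},\qquad(\G_Q)_{ij}:=\frac{Q_{ij}}{v_iv_j}.
\]
Then $\widehat\G=\G_P\circ\G_Q$, which lies in $\cC_n$ by the Schur product theorem. Put $Z_1:=\G_Q\circ Z>0$. By (F2),
\[
 v^*(\log Z_1)v\ \ge\ v^*(\G_Q\circ\log Z)v=\tr(Q\log Z).
\]
Entrywise multiplication by $\G_P$ maps $vv^*$ to $P$, and maps $Z_1$ to $\widehat\G\circ Z$. By (F3),
\begin{align*}
 -H(P)-\tr\big(P\log(\widehat\G\circ Z)\big)&=S\big(P\,\|\,\widehat\G\circ Z\big)\\
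 &\le S(vv^*\|Z_1)=-v^*(\log Z_1)v .
\end{align*}
Combining the last two displays gives~\eqref{coh.eq}.

\end{document}
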